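# The Price of Imprecision in Domain Generalisation

Claude

*Autonomous unpublished manuscript*

## Abstract

An imprecise learner trains on several domains and leaves the choice of risk aggregation to the model operator. We determine how much data this freedom costs. Consider $k$ domains sampled on demand, a class of VC dimension $d$, and an arbitrary family of credal sets from which the operator chooses after training. We introduce a geometric parameter $\kappa$ of the family and show that the sample complexity is $d\kappa/\varepsilon^2$, up to logarithmic factors in the bound and in the scale of $\kappa$, and an additive term that grows at most polylogarithmically with $d$. For the Conditional Value-at-Risk (CVaR) family, on which imprecise domain generalisation was built, the answer is $\tilde\Theta\big((d\min\{k,\varepsilon^{-1/2}\}+k)/\varepsilon^2\big)$. Deferring a single risk parameter can therefore change the rate from $\varepsilon^{-2}$ to $\varepsilon^{-5/2}$. Kullback–Leibler balls span the same range from average case to worst case, yet all of them together need only $\tilde\Theta((d+k)/\varepsilon^2)$ samples. Serving all spectral risk measures is as hard as learning every domain separately.

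## 1. Introduction

A model trained on data from several hospitals can be judged by its average risk, by its worst risk, or by something in between. Singh, Chau, Bouabid and Muandet (2024) argued that this judgement belongs to whoever operates the model. Their *imprecise learner* returns an augmented hypothesis, which contains one model for each level of CVaR across domains. The operator selects a level at deployment.

This proposal raises a statistical question: *how much more data does a learner need because it does not know the operator?*

The question matters as soon as the learner decides where to collect data. Estimating all risks on all $k$ domains takes about $dk/\varepsilon^2$ samples and serves everyone. A learner who knows that the operator cares about the worst case needs only about $(d+k)/\varepsilon^2$, because it can concentrate on the domains that turn out to matter (Zhang et al., 2024). An imprecise learner faces operators for whom different domains may matter. Its cost could lie anywhere between these bounds.

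We answer the question for every family of credal sets over the domains. The answer is governed by the *imprecision number* of the family, which measures how many operators can depend on different domains at the same time. It is defined without reference to the hypothesis class or the data.

Computing this number shows that families with similar interpretations have very different prices. The CVaR family costs a factor $\min\{k,\varepsilon^{-1/2}\}$ in the leading term. The family of Kullback–Leibler (KL) balls has the same two endpoints and costs only logarithmic factors. The family of all spectral risk measures costs the full factor $k$.

Section 2 gives the model and discusses earlier work. Section 3 states the characterisation, and Section 4 describes the learners. Section 5 compares the three families, and Section 6 concludes. Proofs are collected in the appendix.

## 2. Preliminaries

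There are $k\ge2$ unknown distributions $\mathbb P_1,\dots,\mathbb P_k$, a hypothesis class $\mathcal H$, and a loss $\ell(h,z)\in[0,1]$. The class $\{\ell(h,\cdot):h\in\mathcal H\}$ has pseudo-dimension at most $d\ge1$. For binary classification with zero-one loss, this is the VC dimension of $\mathcal H$. We make the usual measurability assumptions.

A *model* is a finitely supported distribution $\pi\in\Delta(\mathcal H)$, with loss $\ell(\pi,z)=\mathbb E_{h\sim\pi}\ell(h,z)$. Its *risk profile* $R(\pi)\in[0,1]^k$ has entries $R_i(\pi)=\mathbb E_{z\sim\mathbb P_i}\ell(\pi,z)$.

Throughout, $0<\varepsilon\le1/8$ and $0<\delta\le1/4$. Inequalities between vectors hold coordinatewise. The notations $\tilde O$ and $\tilde\Theta$ hide fixed powers of $\log(dk/(\varepsilon\delta))$.

### 2.1 Precise and Imprecise Learning

**Operators.** An operator is a credal set of mixtures of the domains, that is, a nonempty closed convex subset $W$ of the simplex $\Delta_k$. The operator aggregates a profile $r$ by
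$$\rho_W(r)=\max_{w\in W}\langle w,r\rangle .$$
These functions are exactly the coherent risk measures on $k$ domains. Each is convex, monotone and 1-Lipschitz in the maximum norm. We write $V_W=\inf_\pi\rho_W(R(\pi))$.

**Learners.** The learner knows a nonempty family $\mathcal F$ of operators. It draws at most $n$ independent samples, choosing the domain of each one adaptively. It then returns an augmented hypothesis $(\pi_W)_{W\in\mathcal F}$, and succeeds if
$$\rho_W(R(\pi_W))\le V_W+\varepsilon\qquad\text{for all }W\in\mathcal F. \tag{1}$$
Let $n_{\mathcal F}(d,\varepsilon,\delta)$ be the least $n$ such that every class as above has a learner that succeeds with probability at least $1-\delta$, whatever the domains. Precise learning is the case $|\mathcal F|=1$.

### 2.2 Previous Work

**Imprecise learning.** Singh et al. (2024) introduced the separation between learner and operator studied here. Their excess-risk bound (Proposition 4.2) concerns linear aggregators and the same number of samples from every domain. It does not address the total sample size of an adaptive learner.

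**A known operator.** Multi-distribution learning is the case $\mathcal F=\{\Delta_k\}$ (Blum et al., 2017; Haghtalab et al., 2022). Zhang et al. (2024) proved the optimal bound $\tilde O((d+k)/\varepsilon^2)$, and Peng (2024) independently obtained it up to a subpolynomial factor. Zhang et al. also showed that returning a single element of $\mathcal H$ requires $\Omega(dk/\varepsilon^2)$ samples. This is why we allow randomised models.

**Many operators.** Guarantees that hold for many scalarisations at once have been obtained from uniform convergence on every domain, at a cost of $\tilde O(dk/\varepsilon^2)$ (Cortes et al., 2020; Súkeník and Lampert, 2024). Wegel et al. (2025) formulate a version of (1) for general families and note that this cost is necessary for the family of all linear scalarisations. We know of no earlier characterisation for the families between these extremes.

Other work asks related but different questions. Leqi et al. (2022) treat many risk functionals of a single distribution. Gupta et al. (2023) count the solutions needed to serve many known objectives. Dwork et al. (2026) compete, on unseen domains, with the worst hypothesis consistent with the sources.

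**Borrowed techniques.** Halving the set of unserved users follows Blum et al. (2017). Combining a reused training sample with fresh validation data follows Zhang et al. (2024). Our multiplicative update is modelled on online covering (Alon et al., 2009). The lower bound combines the allocation viewpoint of Graves and Lai (1997) with the standard second-moment method. The CVaR upper bound uses the classical approximation of concave functions by chords (see Rote, 1992).

## 3. The Price of Imprecision

### 3.1 The Imprecision Number

Suppose that operator $j$ would be content with the profile $a^j$, but the learner has only found a model with profile $a^j+u^j$. The shortfall $u^j$ is harmless if some mixture of the models found for all operators is just as good for $j$. Otherwise, the learner needs data from the domains on which $u^j$ is large. This is expensive when those domains differ between operators.

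**Definition 3.1 (Imprecision number).** Let $0<\alpha\le1$. An *$\alpha$-configuration* is a finite list $(W_j,a^j,u^j)_{j=1}^m$, with $W_j\in\mathcal F$ and $a^j,u^j\in[0,1]^k$, such that
$$\rho_{W_j}(b)\ge\rho_{W_j}(a^j)+\alpha\qquad\text{for all }j\text{ and all }b\in\operatorname{conv}\{a^1+u^1,\dots,a^m+u^m\}. \tag{2}$$
Repetitions are allowed. The *value* of the configuration is
$$\frac{\alpha^2}{\max_{i\le k}\frac1m\sum_{j=1}^m(u^j_i)^2}.$$
The *imprecision number* $\kappa_{\mathcal F}(\alpha)$ is the supremum of the values of all $\alpha$-configurations.

For example, if $u^j=\gamma\mathbf 1_{Z_j}$ for disjoint sets $Z_j$ of domains, the value is $m\alpha^2/\gamma^2$.

**Lemma 3.2.** $1\le\kappa_{\mathcal F}(\alpha)\le\min\{k,|\mathcal F|\}$.

### 3.2 Characterisation

**Theorem 3.3.** *There are absolute constants $c,C>0$ such that the following hold for every family $\mathcal F$.*

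*(a) If $d\ge C\log(k/\varepsilon)$, then*
$$n_{\mathcal F}(d,\varepsilon,\delta)\ \ge\ c\,\frac{d\,\kappa_{\mathcal F}(8\varepsilon)}{\varepsilon^2}.$$

*(b) With $\varepsilon'=\varepsilon/(24\lceil\log_2(4/\varepsilon)\rceil)$,*
$$n_{\mathcal F}(d,\varepsilon,\delta)\ =\ \tilde O\!\left(\frac{d\,\kappa_{\mathcal F}(\varepsilon')+k^3}{\varepsilon^2}\right).$$

The family may be infinite, and no hidden factor depends on it.

The lower bound holds for binary classification. It also holds if the learner only has to satisfy each operator separately with probability $1/2$, and only against deterministic hypotheses. The cost therefore comes from ignorance of the operator during sampling, and not from the simultaneous guarantee in (1).

The proof of (b) uses only configurations with $u^j=\gamma\mathbf 1_{Z_j}$ for disjoint $Z_j$. Both parts thus remain true if Definition 3.1 is restricted to these. In this sense, the only obstacle to imprecise learning is a large group of operators who cannot use each other's models and who depend on disjoint sets of domains.

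## 4. Imprecise Sampling

The learner behind Theorem 3.3(b) keeps a pool of validated models and a sampling weight for each domain. If the pool fails some operator, then a mixture of domains in that operator's credal set witnesses the failure. The main step (Lemma A.3) shows that a single update of the weights, of cost $O(\kappa)$, makes progress against all witnesses of a given scale at once.

For families of moderate size, a second learner reduces the additive term from $k^3$ to $k$. Call a subfamily of $\mathcal F$ an *$\alpha$-net* if every $\rho_W$ with $W\in\mathcal F$ is within $\alpha$, uniformly on $[0,1]^k$, of the aggregator of some member.

**Theorem 4.1.** *If $\mathcal F$ has an $(\varepsilon/5)$-net of size $N$, then*
$$n_{\mathcal F}(d,\varepsilon,\delta)=\tilde O\!\left(\frac{d\,\kappa_{\mathcal F}(\varepsilon/5)\log(2N)+k\log^2(2N)}{\varepsilon^2}\right).$$

With $\mathcal F=\{\Delta_k\}$, this recovers the rate of Zhang et al. (2024).

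### 4.1 Confidence Sets and the Algorithm

Both learners use the following construction, with $\alpha=\varepsilon'$ for Theorem 3.3(b) and $\alpha=\varepsilon/5$ for Theorem 4.1. For a large absolute constant $C_0$, put
$$L=\Big\lceil C_0\log\frac{dk}{\varepsilon\delta}\Big\rceil,\qquad \eta=\frac{\alpha}{7(L+1)},\qquad n_l=2^l\big\lceil2\eta^{-2}\log(2k(L+1))\big\rceil,$$
$$D=4\big[1+d\log(5kn_L)+\log(2/\delta)\big].$$
Then $D=O(dL)$. We choose $C_0$ so that $2^L\ge D$, which gives $n_L\ge D/\eta^2$.

For each domain $i$ and level $l\in\{0,\dots,L\}$, there is an independent batch of $n_l$ samples from $\mathbb P_i$. A batch is drawn only when it is first used. For a vector of levels $\mathbf l=(l_1,\dots,l_k)$, let $\hat R_{\mathbf l}(\pi)$ be the empirical profile on the corresponding batches, and let
$$\mathcal C_{\mathbf l}=\Big\{x\in\mathbb R^k:\ \sum_i n_{l_i}(|x_i|-\eta)_+^2\le D\Big\}.$$

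**Lemma 4.2.** *With probability at least $1-\delta/2$, we have $\hat R_{\mathbf l}(\pi)-R(\pi)\in\mathcal C_{\mathbf l}$ for all $\pi$ and all $\mathbf l$.*

In Algorithm 1, each operator proposes an optimistic model. The sample from a domain doubles when the proposals are collectively found to be too optimistic there. Operators then borrow each other's models. The remaining parameters are
$$\Phi=\lfloor\log_2N\rfloor+1,\qquad T=\big\lceil2\eta^{-2}\log(4kN\Phi/\delta)\big\rceil,\qquad \beta=\frac{\alpha}{2(L+1)\sqrt{\kappa_{\mathcal F}(\alpha)}}.$$

**Algorithm 1 (Shared doubling).** Let $A$ be the net. While $A$ is nonempty, run the following phase, at most $\Phi$ times.

1. Set all levels $l_i$ and all counters $x_i^W$, for $W\in A$, to zero.
2. For $t=1,\dots,T$:
   - For each $W\in A$, choose $(\pi_t^W,a_t^W)$ to minimise $\rho_W(a)$, to within $\eta$, over $\pi\in\Delta(\mathcal H)$ and $a\in[0,1]^k$ with $\hat R_{\mathbf l}(\pi)-a\in\mathcal C_{\mathbf l}$.
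   - Draw one fresh sample $z_{t,i}$ from each domain. Add $\big(\ell(\pi_t^W,z_{t,i})-a^W_{t,i}\big)/T$ to each $x_i^W$.
   - For each $i$ with $\frac1{|A|}\sum_{W\in A}(x_i^W-5\eta)_+^2>\beta^2$, raise an *alarm*: increase $l_i$ by one and reset the counters of domain $i$.
3. Let $\bar\pi^W$, $\bar a^W$ and $b^W$ be the averages over $t$ of $\pi_t^W$, $a_t^W$ and $(\ell(\pi_t^W,z_{t,i}))_{i\le k}$. Let $K=\operatorname{conv}\{b^W:W\in A\}$.
4. Remove from $A$ every $W$ with $\min_{b\in K}\rho_W(b)\le\rho_W(\bar a^W)+2\alpha$. Give it the mixture of the models $\bar\pi^{W'}$ that corresponds to a minimiser.

An operator outside the net receives the model of a nearest member of the net.

## 5. Comparing Aggregation Functions

We apply the theory to three families. Each contains the average-case and the worst-case operator.

**CVaR.** The credal sets are $W_c=\{w\in\Delta_k:\max_iw_i\le c\}$ for $1/k\le c\le1$. This is CVaR at level $\lambda=1-1/(ck)$ (Rockafellar and Uryasev, 2002), the choice made by Singh et al. (2024).

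**KL balls.** The credal sets are $\{w\in\Delta_k:\mathrm{KL}(w)\le c\}$ for $0\le c\le\log k$, where $\mathrm{KL}(w)=\sum_iw_i\log(kw_i)$. This is the entropic value-at-risk (Ahmadi-Javid, 2012).

**Spectral risks.** The credal sets are the convex hulls of the permutations of a vector in $\Delta_k$. The aggregator applies fixed nonincreasing weights to the risks sorted from largest to smallest (Acerbi, 2002).

**Proposition 5.1.** *Let $k\ge3$ and $0<\alpha\le1$. Up to absolute constants:*

*(i) $\min\{k,\alpha^{-1/2}\}\lesssim\kappa_{\rm CVaR}(\alpha)\lesssim\min\{k,\alpha^{-1/2}\log k\}$;*

*(ii) $\kappa_{\rm KL}(\alpha)\lesssim\log(k/\alpha)$;*

*(iii) $\kappa_{\rm spectral}(\alpha)\gtrsim k/\log k$ whenever $\alpha\le1/(384\log_2^3k)$.*

**Theorem 5.2.** *Let $k\ge3$ and $d\ge C\log(k/\varepsilon)$. The sample complexities are as follows.*

| Family | $n_{\mathcal F}(d,\varepsilon,\delta)$ |
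|---|---|
| All KL balls | $\tilde\Theta\big((d+k)/\varepsilon^2\big)$ |
| All CVaR levels | $\tilde\Theta\big((d\min\{k,\varepsilon^{-1/2}\}+k)/\varepsilon^2\big)$ |
| All spectral risks, for $\varepsilon\le1/(3072\log_2^3k)$ | $\tilde\Theta(dk/\varepsilon^2)$ |

*The lower bounds hold for binary classification, even if the learner may return arbitrary randomised classifiers outside $\Delta(\mathcal H)$.*

### 5.1 Insights from the Comparison

**Why CVaR is costly.** Suppose one domain is always the hardest. For $c>1/2$, CVaR puts weight $c$ on it and weight $1-c$ on the second hardest. As $c$ varies, the optimal trade-off moves, and a different domain becomes the second hardest. Since excess risk is locally quadratic, about $\varepsilon^{-1/2}$ domains can take this role in turn, and each needs its own $d/\varepsilon^2$ samples. This is a phenomenon of the tail: for levels $\lambda\le\lambda_0$, Lemma A.4 gives $\kappa\le4/(1-\lambda_0)$.

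**Why KL balls are not.** As the radius grows, the least favourable mixture follows an entropic regularisation path. The relevant part of this path has logarithmic length in $\ell_1$, for every hypothesis class. One allocation of logarithmic total mass therefore dominates all the mixtures on it.

## 6. Conclusion

The statistical cost of separating learner and operator is determined by the imprecision number of the choices offered to the operator. The choice of family matters even when its endpoints are fixed: CVaR has a polynomial price, whereas KL balls have a logarithmic one.

The results have three limitations. They are worst-case over classes of a given dimension and make no claim of computational efficiency. The two bounds in Theorem 3.3 evaluate $\kappa$ at scales that differ by a logarithmic factor. Finally, we do not know whether the term $k^3$ can be reduced to $k$ for every family. The last two limitations do not affect Theorem 5.2.

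## A. Proofs

For a compact convex set $K\subset\mathbb R^k$, write $f_K(w)=\min_{b\in K}\langle w,b\rangle$. This function is concave, and the minimax theorem gives $\max_{w\in W}f_K(w)=\min_{b\in K}\rho_W(b)$. We also write $w(Z)=\sum_{i\in Z}w_i$.

### A.1 Proof of Lemma 3.2

The single triple $(W,0,\alpha\mathbf 1)$ is a configuration of value 1.

In any configuration, (2) forces $\|u^j\|_\infty\ge\alpha$ for every $j$. Hence $\sum_i\frac1m\sum_j(u_i^j)^2\ge\alpha^2$, and the value is at most $k$.

If $\mathcal F$ is finite, some $W$ occurs at least $m/|\mathcal F|$ times. Let $\bar a$ and $\bar u$ be the averages over these occurrences. By (2) and convexity, $\rho_W(\bar a+\bar u)\ge\rho_W(\bar a)+\alpha$, so $\bar u_i\ge\alpha$ for some $i$. Jensen's inequality gives $\frac1m\sum_j(u^j_i)^2\ge\alpha^2/|\mathcal F|$. ∎

### A.2 Proof of Theorem 3.3(a)

Call a configuration *affine* if there is an affine map $r:[0,1]^s\to[0,1]^k$ whose image contains every $a^j+u^j$, such that the inequality in (2) holds for all $b$ in that image. Theorem 3.3(a) follows from the next proposition, applied to a configuration of value at least $\kappa_{\mathcal F}(8\varepsilon)/2$.

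**Proposition A.1.** *Suppose that $\mathcal F$ has an $8\varepsilon$-configuration of value $v$, and that $d\ge C\log(k/\varepsilon)$. There is a class of at most $2^d$ binary classifiers with the following property. For every learner with budget $n\le c\,dv/\varepsilon^2$, there are domains and an operator $W$ for which the inequality in (1) fails with probability greater than $1/2$. If the configuration is affine, this holds even for learners that return arbitrary randomised classifiers.*

*Proof.* Put $\alpha=8\varepsilon$. By Carathéodory's theorem, we may keep at most $k+1$ of the triples and find probability weights $\nu_j$ on them such that
$$\sum_j\nu_j(u_i^j)^2\le\alpha^2/v\qquad\text{for all }i. \tag{3}$$
Discarding triples preserves (2).

**(1) A base problem.** We construct distributions $Q_1,\dots,Q_k$ on $\mathcal X_0\times\{\pm1\}$ and classifiers $g_j$ on $\mathcal X_0$. Let $b(g)$ denote twice the vector of errors of $g$ under the $Q_i$. We require that, for all $j$,
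$$b(g_j)=a^j+u^j,\qquad \rho_{W_j}(b(g))\ge\rho_{W_j}(a^j)+\alpha\quad\text{for every permitted }g. \tag{4}$$

In the general case, the permitted $g$ are the mixtures of the $g_j$. Take $\mathcal X_0=[k]\times[0,1]$, and let $Q_i$ be uniform on $\{i\}\times[0,1]$ with label $+1$. Let $g_j(i,\xi)=-1$ exactly when $\xi<(a^j_i+u^j_i)/2$. Then (4) follows from (2).

In the affine case, all randomised classifiers are permitted. Write
$$r_i(\theta)=\sum_{t\le s}\big[(1-\theta_t)p_{it}+\theta_tp'_{it}\big],\qquad p_{it},p'_{it}\ge0,\qquad \sum_t(p_{it}+p'_{it})\le2 .$$
To do so, put the absolute value of the $t$-th slope in $p'_{it}$ if the slope is positive, and in $p_{it}$ otherwise. Then add $\min r_i$ to both $p_{i1}$ and $p'_{i1}$. The coefficients sum to $\max r_i+\min r_i\le2$.

Take $\mathcal X_0=([s]\times[0,1])\cup\{*\}$. With $\xi$ uniform on $[0,1]$, let $Q_i$ produce $((t,\xi),+1)$ with probability $p_{it}/2$ and $((t,\xi),-1)$ with probability $p'_{it}/2$. With the remaining probability it produces $(*,+1)$.

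If $g$ predicts $+1$ on the $t$-th interval with average probability $\theta_t$, then $b(g)\ge r(\theta)$, with equality when $g(*)=+1$. Every $\theta$ is realised by a deterministic classifier. This gives (4).

**(2) A hidden parity.** Let $q=d-\lceil\log_2(k+1)\rceil\ge d/2$. Let $\chi_\sigma$ range over the $2^q$ parity functions on $\{\pm1\}^q$. The input space is the disjoint union of $\mathcal X_0$ and this cube. The hypothesis $h_{j,\sigma}$ equals $g_j$ on $\mathcal X_0$ and $\chi_\sigma$ on the cube. There are at most $2^d$ hypotheses.

In instance $(j,\sigma)$, domain $i$ draws from $Q_i$ with probability $1/2$. Otherwise it draws a uniform point $x$ of the cube and a label of mean $u^j_i\chi_\sigma(x)$. In the *null* instance, labels on the cube have mean zero.

For a randomised classifier $\pi$, let $c_\sigma(\pi)$ be the Fourier coefficient at $\sigma$ of its mean prediction on the cube. In instance $(j,\sigma)$,
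$$R(\pi)=\tfrac14\big(\mathbf 1+b(\pi)-c_\sigma(\pi)u^j\big),\qquad R(h_{j,\sigma})=\tfrac14(\mathbf 1+a^j).$$
By (4), the excess risk for $W_j$ is at least $(\alpha-|c_\sigma(\pi)|)/4$. Success therefore requires $|c_\sigma(\pi_{W_j})|\ge4\varepsilon$. By Parseval's identity, a given output meets this condition for at most $1/(16\varepsilon^2)$ values of $\sigma$.

**(3) A neglected operator.** Suppose $n\le vq/(80\alpha^2)$. Let $N_i$ be the number of draws from domain $i$, and let $\mathbb E_0$ denote expectation under the null. By (3), there is a $j$ for which $I=\sum_iN_i(u^j_i)^2$ satisfies $\mathbb E_0I\le q/80$. Fix this $j$.

Halt the learner just before any draw that would make the running value of $I$ exceed $q/8$. Under the null, this happens with probability at most $1/10$.

Let $\Lambda_\sigma$ be the likelihood ratio of the halted transcript in instance $(j,\sigma)$ against the null. A draw $(x,y)$ from the cube in domain $i$ multiplies it by $1+u_i^jy\chi_\sigma(x)$, and other draws leave it unchanged. Distinct parities are orthogonal, so $\Lambda_\sigma\Lambda_{\sigma'}$ evolves as a martingale under the null when $\sigma\ne\sigma'$. Moreover, $\Lambda_\sigma^2\exp(-I)$ evolves as a supermartingale. Hence
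$$\mathbb E_0\Lambda_\sigma\Lambda_{\sigma'}=1\quad(\sigma\ne\sigma'),\qquad \mathbb E_0\Lambda_\sigma^2\le\exp(q/8).$$

Put $\zeta=\sqrt{2^{-q}\exp(q/8)}\le\exp(-q/4)$. Then $\mathbb E_0\big(2^{-q}\sum_\sigma\Lambda_\sigma-1\big)^2\le\zeta^2$. For a uniformly random $\sigma$, the probability of halting is thus at most $1/10+\zeta$.

Let $E_\sigma$ be the event that the learner is not halted and $|c_\sigma(\pi_{W_j})|\ge4\varepsilon$. By Cauchy–Schwarz and the Parseval bound,
$$2^{-q}\sum_\sigma\mathbb E_0[\Lambda_\sigma\mathbf 1_{E_\sigma}]\le\frac{\zeta}{4\varepsilon}.$$
The success probability, averaged over $\sigma$, is at most $1/10+\zeta+\zeta/(4\varepsilon)$. This is less than $1/2$ when $C$ is large. ∎

### A.3 Proof of Lemma 4.2

For an array $x=(x_{i,l})$, let $\Psi(x)=\sum_{i,l}n_l(|x_{i,l}|-\eta)_+^2$. This function is convex. Let $X(\pi)$ be the array of differences between empirical and true risks over all $k(L+1)$ batches. By convexity, $\sup_\pi\Psi(X(\pi))=\sup_h\Psi(X(h))$. By Markov's inequality, it suffices to prove
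$$\mathbb E\sup_{h\in\mathcal H}\exp\big(\Psi(X(h))/4\big)\le\exp(1)\,(5kn_L)^d. \tag{5}$$

Write $\ell=\int_0^1\mathbf 1[\ell>t]\,dt$. Each thresholded class has VC dimension at most $d$, so Jensen's inequality reduces (5) to binary losses.

A second application of Jensen's inequality replaces the true risks by empirical risks on an independent copy of the batches. We then insert independent random signs and condition on both samples. They contain at most $4kn_L$ points, so by Sauer's lemma there are at most $(5kn_L)^d$ loss patterns.

For a fixed pattern, the entries $Y$ of the array are independent. An entry at level $l$ satisfies $\Pr(|Y|>x)\le2\exp(-n_lx^2/2)$ by Hoeffding's inequality. Therefore
$$\begin{aligned}\mathbb E\exp\big(n_l(|Y|-\eta)_+^2/4\big)&=1+\int_0^\infty\exp(t)\Pr\big(|Y|>\eta+2\sqrt{t/n_l}\big)\,dt\\&\le1+2\exp(-n_l\eta^2/2)\ \le\ 1+\frac1{k(L+1)}.\end{aligned}$$
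Multiplying over entries and summing over patterns proves (5). ∎

We record a consequence. The set $\mathcal C_{\mathbf l}$ is convex and symmetric, so the sum or difference of two of its elements lies in $2\mathcal C_{\mathbf l}$. If $x\in2\mathcal C_{\mathbf l}$ and $e_i=(x_i-4\eta)_+$, then
$$\sum_in_{l_i}e_i^2\le4D,\qquad\text{and}\qquad e_i=0\text{ whenever }l_i=L. \tag{6}$$
The second statement uses $n_L\ge D/\eta^2$.

### A.4 Proof of Theorem 3.3(b)

Put $J_0=\lceil\log_2(4/\varepsilon)\rceil$ and $\alpha=\varepsilon/(24J_0)$. Define
$$J=\Big\lfloor\log_2\frac1{2\alpha}\Big\rfloor,\quad G=1+2J,\quad B=\frac{4DG}{\alpha^2},\quad M=100\,\kappa_{\mathcal F}(\alpha),\quad S=2\log_2k+1 .$$

#### A.4.1 The pool and its witnesses

The learner keeps nondecreasing weights $\mu_i$, initially $1/k$. The level $l_i$ is the least $l\le L$ with $n_l\ge B\mu_i$, or $L$ if there is none. At most $kL+1$ level vectors occur.

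At each new level vector, the learner partitions $[0,1]^k$ into cubes of side at most $\eta$. For every cube that contains some $\hat R_{\mathbf l}(\pi)$, it selects one such $\pi$. It estimates the profiles of these at most $(1+1/\eta)^k$ models from $\tilde O(k/\eta^2)$ fresh samples per domain.

By Hoeffding's inequality, with probability at least $1-\delta/2$ all estimates ever made are accurate to $\eta$ in each coordinate. Their total cost is $\tilde O(k^3/\varepsilon^2)$. We work on this event and that of Lemma 4.2.

The *pool* $K\subseteq[0,1]^k$ is the convex hull of all estimates so far. Each point of $K$ is within $\eta$ of the true profile of the corresponding mixture. At the end, operator $W$ receives the mixture corresponding to a minimiser of $\rho_W$ over $K$.

Let $\pi$ be any model and $\pi'$ the current representative of its cube. Then $R(\pi')-R(\pi)$ is within $\eta$ of an element of $2\mathcal C_{\mathbf l}$. By (6), at all times and for every $\pi$, there are $b\in K$ and $e\in[0,1]^k$ with
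$$b\le R(\pi)+e+6\eta\mathbf 1,\qquad \sum_i\mu_ie_i^2\le4D/B=\alpha^2/G. \tag{7}$$
Truncating $e$ at 1 is harmless here because $b\le\mathbf 1$.

Call $w$ a *witness* for $(K,\mu)$ if there are $W\in\mathcal F$ containing $w$, vectors $a,e\in[0,1]^k$, and $b\in K$ such that
$$\rho_W(a)=\langle w,a\rangle\le f_K(w)-6\alpha,\qquad b\le a+e+\alpha\mathbf 1,\qquad \sum_i\mu_ie_i^2\le\alpha^2/G. \tag{8}$$

**Lemma A.2.** *If the final output violates (1), then a single vector $w$ is a witness at every time during the run.*

*Proof.* Let $K$ be the final pool and $W$ an operator for which (1) fails. Since $\eta\le\varepsilon/2$, there is a true profile $r^*$ with $\min_K\rho_W>\rho_W(r^*)+\varepsilon/2$. Define
$$\phi(t)=\min_{b\in K}\rho_W\big((1-t)b+tr^*\big),\qquad 0\le t\le1 .$$
This function is 1-Lipschitz, so $\phi(2^{-J_0})-\phi(1)\ge\varepsilon/4$. Hence some $t\in\{2^{-J_0},\dots,1/4,1/2\}$ satisfies
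$$\phi(t)-\phi(2t)\ge\frac{\varepsilon}{4J_0}=6\alpha .$$

Let $(b^*,w)\in K\times W$ be a saddle point for this $t$, and put $a=(1-t)b^*+tr^*$. Then $\rho_W(a)=\langle w,a\rangle=\phi(t)$ and $\langle w,b^*\rangle=f_K(w)$. Using the same $w$ at $2t$ gives
$$\phi(2t)\ge(1-2t)f_K(w)+2t\langle w,r^*\rangle=2\phi(t)-f_K(w).$$
Thus $f_K(w)\ge\phi(t)+6\alpha$. Earlier pools are subsets of $K$, so the first condition in (8) holds at all times.

The vector $a$ is within $\eta$ of a true profile, and $7\eta\le\alpha$. So (7) supplies the other two conditions at all times. ∎

#### A.4.2 One update for all witnesses

Let $Z_p(w)=\{i:pw_i>\mu_i\}$. Call a witness $w$ a *$p$-witness* if
$$p<w(Z_p(w))\le2p\qquad\text{and}\qquad\sum_{i\notin Z_p(w)}w_i^2/\mu_i\le G .$$

**Lemma A.3.** *For any compact convex $K\subseteq[0,1]^k$, any positive $\mu$ and any $p\in[2\alpha,1]$, there is a vector $y\ge0$ with $\langle\mu,y\rangle\le M$ such that*
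$$\sum_{i\in Z_p(w)}w_iy_i\ge p\qquad\text{for every }p\text{-witness }w .$$

*Proof.* Suppose not. The admissible vectors $y$ form a compact convex set. By the minimax theorem, there is a finitely supported distribution on $p$-witnesses under which the expectation of the left side is less than $p$ for every admissible $y$.

Write $Z=Z_p(w)$ for the random set. Taking $y$ to be supported on coordinate $i$ gives
$$\mathbb E[w_i\mathbf 1_{i\in Z}]\le\frac{p\mu_i}M,\qquad\text{and hence}\qquad\Pr(i\in Z)\le\frac{p^2}M. \tag{9}$$

Draw $m=\lceil M/(12p^2)\rceil$ independent witnesses $w^j$ from this distribution. Let $Z_j=Z_p(w^j)$, and let $W_j,a^j,e^j,b^j$ be data as in (8), fixed in advance for each witness. Call $j$ *good* if both of the following hold:

1. $\sum_{i\in Z_j}w_i^je_i^{j'}\le\alpha$ for all $j'\ne j$.
2. $w^j\big(Z_j\cap\bigcup_{j'\ne j}Z_{j'}\big)\le p/2$.

Fix $j'\ne j$ and condition on draw $j'$. By Cauchy–Schwarz, (9) and (8),
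$$\mathbb E\Big(\sum_{i\in Z_j}w_i^je_i^{j'}\Big)^2\le2p\sum_i\frac{p\mu_i}M(e_i^{j'})^2\le\frac{2p^2\alpha^2}M .$$
So the first condition fails with probability at most $2(m-1)p^2/M$.

By (9), the quantity in the second condition has mean at most $2p(m-1)p^2/M$. That condition therefore fails with probability at most $4(m-1)p^2/M$.

The two probabilities sum to at most $1/2$. Fix an outcome with $m'\ge m/2$ good indices. For good $j$, put
$$Z_j'=Z_j\setminus\bigcup_{j'\ne j}Z_{j'},\qquad u^j=\frac{2\alpha}p\mathbf 1_{Z'_j}\in[0,1]^k .$$
Since $w^j(Z_j')\ge p/2$, we have $\langle w^j,a^j+u^j\rangle\ge\rho_{W_j}(a^j)+\alpha$.

For $j'\ne j$, we have $\langle w^j,e^{j'}\rangle\le2\alpha$. Indeed, the coordinates in $Z_j$ contribute at most $\alpha$ because $j$ is good. The others contribute at most $\sqrt G\cdot\alpha/\sqrt G$ by Cauchy–Schwarz. By (8),
$$\langle w^j,a^{j'}+u^{j'}\rangle\ge\langle w^j,b^{j'}\rangle-3\alpha\ge f_K(w^j)-3\alpha\ge\rho_{W_j}(a^j)+3\alpha$$
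for all good $j'\ne j$.

Since $w^j\in W_j$, the good triples $(W_j,a^j,u^j)$ form an $\alpha$-configuration. The sets $Z_j'$ are disjoint, so its value is $m'p^2/4\ge M/96>\kappa_{\mathcal F}(\alpha)$. This is a contradiction. ∎

#### A.4.3 The learner

The learner runs one stage for each $p=2^{-1},\dots,2^{-J}$, in this order. A stage consists of steps whose durations sum to $S$. In each step, the learner does the following.

- It takes $y$ from Lemma A.3 for the current $(K,\mu)$.
- It lets the duration $\tau$ be the smaller of $1/\|y\|_\infty$ and the time left in the stage.
- It replaces each $\mu_i$ by $2^{\tau y_i}\mu_i$, and updates the pool if the levels have changed.

**Cost.** Since $2^x-1\le x$ on $[0,1]$, a step increases $\|\mu\|_1$ by at most $\tau M$. Hence $\|\mu\|_1\le1+JSM$ throughout. Every step except the last of a stage doubles some coordinate, so the procedure terminates. The batches used contain at most
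$$2kn_0+4B(1+JSM)=\tilde O\big((k+d\,\kappa_{\mathcal F}(\alpha))/\varepsilon^2\big)$$
samples. Adding the cost of the pool gives the stated bound.

**Correctness.** Suppose (1) fails, and let $w$ be given by Lemma A.2. Write $Z_p=Z_p(w)$. This set shrinks over time, and $Z_{p/2}\subseteq Z_p$.

We claim that $w(Z_p)\le p$ from the end of stage $p$ onwards. For $p=1$ the inequality always holds. Assume the claim for $p'=1,1/2,\dots,2p$. From the start of stage $p$ onwards, we then have $w(Z_p)\le2p$ and
$$\sum_{i\notin Z_p}\frac{w_i^2}{\mu_i}\le1+\sum_{p'\ge2p}\frac2{p'}\,w(Z_{p'}\setminus Z_{p'/2})\le1+2J=G. \tag{10}$$

If $w(Z_p)>p$ at the end of the stage, then $w$ was a $p$-witness at each of its steps. By Lemma A.3,
$$pS\le\sum_{\text{steps}}\ \sum_{i\in Z_p}w_i\,\tau y_i .$$
Here $\tau y_i$ is the increase of $\log_2\mu_i$. A step that begins with $i\in Z_p$ begins with $\mu_i<1/2$ and ends with $\mu_i<1$. Since $\mu_i\ge1/k$, such steps increase $\log_2\mu_i$ by at most $\log_2k$ in total.

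Only coordinates that lie in $Z_p$ at the start of the stage contribute, and their total weight under $w$ is at most $2p$. So the right side is at most $2p\log_2k<pS$. This contradiction proves the claim.

At the end of the run, take $p=2^{-J}<4\alpha$ and $e$ as in (8). The claim, (10) and Cauchy–Schwarz give $\langle w,e\rangle\le p+\alpha<5\alpha$. But (8) gives
$$\langle w,e\rangle\ge f_K(w)-\langle w,a\rangle-\alpha\ge5\alpha .$$
Hence (1) cannot fail. ∎

### A.5 Proof of Theorem 4.1

For each phase, operator and domain, the terms $\ell(\pi_t^W,z_{t,i})-R_i(\pi_t^W)$ are martingale differences with conditional range 1. Apply the maximal Azuma–Hoeffding inequality and a union bound. With probability at least $1-\delta/2$, all their partial sums are at most $\eta T/2$ in absolute value. Their sum over any interval of rounds is then at most $\eta T$ in absolute value.

We work on this event and that of Lemma 4.2. The learner aborts if a level exceeds $L$ or if it would exceed the sample bound below. We show that neither happens on these events.

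By Lemma 4.2, every pair $(\pi,R(\pi))$ is feasible in Step 2. So $\rho_W(a_t^W)\le V_W+\eta$, and by convexity
$$\rho_W(\bar a^W)\le V_W+\eta. \tag{11}$$
Also $R(\pi_t^W)-a_t^W\in2\mathcal C_{\mathbf l}$. Hence the vector $e^W_t=(R(\pi_t^W)-a^W_t-4\eta\mathbf 1)_+$ satisfies (6).

**(1) The cost of a phase.** For each domain, divide the rounds into *blocks* on which its level is constant. Consider a block $I$ of domain $i$, at level $l$, that ends in an alarm. At its end,
$$x_i^W\le5\eta+\frac1T\sum_{t\in I}e^W_{t,i}.$$
The alarm condition and Cauchy–Schwarz give
$$\beta^2<\frac1{|A|}\sum_{W\in A}\frac1T\sum_{t\in I}(e^W_{t,i})^2 .$$
By (6), this is impossible at level $L$.

Multiply by $n_l$, sum over all alarms of the phase, and apply (6) in each round. This gives $\beta^2\sum_{\text{alarms}}n_l\le4D$. An alarm at level $l$ opens a batch of size $2n_l$. The phase therefore uses at most
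$$kn_0+8D/\beta^2+kT$$
samples. Multiplying by $\Phi$ gives the bound in the theorem.

**(2) Each phase removes at least half of $A$.** Write $\|\cdot\|_A$ for the root mean square over $W\in A$. Before the last round of any block of domain $i$, we have $\|(x_i-5\eta)_+\|_A\le\beta$. One round changes a counter by at most $1/T\le\eta$. So at the end of the block, $\|(x_i-6\eta)_+\|_A\le\beta$.

Now $b_i^W-\bar a_i^W$ is the sum of the final counters of at most $L+1$ blocks, and $6(L+1)\eta\le\alpha$. Put $u^W=(b^W-\bar a^W-\alpha\mathbf 1)_+$. The triangle inequality gives
$$\|u_i\|_A\le(L+1)\beta\qquad\text{for every }i. \tag{12}$$

Let $A'$ be the set of operators that remain after Step 4. Since $\bar a^W+u^W\ge b^W-\alpha\mathbf 1$, the failure of the test in Step 4 means that $(W,\bar a^W,u^W)_{W\in A'}$ is an $\alpha$-configuration.

If $|A'|>|A|/2$, then by (12) its value is at least
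$$\frac{\alpha^2}{2(L+1)^2\beta^2}=2\kappa_{\mathcal F}(\alpha),$$
which is impossible. So $A$ is empty after $\Phi$ phases.

**(3) Accuracy.** Each $b^W$ is within $\eta$ of $R(\bar\pi^W)$. By Step 4 and (11), every member of the net has excess risk at most $2\alpha+2\eta$. Passing to another operator adds at most $2\alpha$. The total is at most $5\alpha=\varepsilon$. ∎

### A.6 Proof of Proposition 5.1

#### A.6.1 Upper bounds

**Lemma A.4.** *Suppose that for every compact convex $K\subseteq[0,2]^k$ there is a vector $\mu\ge0$ with $\|\mu\|_1\le M$ and the following property: every $W\in\mathcal F$ contains some $w\le\mu$ with $f_K(w)\ge\max_Wf_K-\alpha/2$. Then $\kappa_{\mathcal F}(\alpha)\le4M$.*

*Proof.* Given a configuration, let $K$ be the convex hull in (2), and choose $w^j\in W_j$ as in the hypothesis. Then $f_K(w^j)\ge\rho_{W_j}(a^j)+\alpha/2$, so $\langle w^j,u^j\rangle\ge\alpha/2$. By Jensen's inequality, $\alpha^2/4\le\sum_i\mu_i(u_i^j)^2$. Averaging over $j$ proves the lemma. ∎

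**CVaR.** The function $g(c)=\max_{W_c}f_K$ is concave and nondecreasing, with values in $[0,2]$.

Let $c<c'$ and $w'\in W_{c'}$. Since $ck\ge1$, some $w\in W_c$ satisfies $w\ge(c/c')w'$. Therefore
$$g(c)\ge(c/c')\,g(c'). \tag{13}$$
In particular, the slopes of $g$ on $[c_0,2c_0]\cap[1/k,1]$ lie in $[0,2/c_0]$.

Let $q=\lceil\alpha^{-1/2}\rceil$. Cut this interval into at most $2q$ pieces, each of length at most $c_0/q$, inside each of which the slope varies by at most $2/(c_0q)$. On each piece, $g$ exceeds its chord by at most a quarter of the product of these two numbers. This is $1/(2q^2)\le\alpha/2$.

Doing this on the dyadic intervals that cover $[1/k,1]$ produces at most $2q\lceil\log_2k\rceil+1$ knots. Choose a maximiser of $f_K$ over $W_c$ at each knot $c$, and let $\mu$ be the sum of these maximisers.

For $c$ between adjacent knots, the corresponding convex combination of their maximisers belongs to $W_c$ and is at most $\mu$. By concavity of $f_K$, it is $(\alpha/2)$-optimal. Lemmas A.4 and 3.2 give the upper bound in (i).

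**KL balls.** For $\tau>0$, let $w^\tau$ maximise $f_K(w)-\tau\,\mathrm{KL}(w)$ over $\Delta_k$, and put $H_\tau=\mathrm{KL}(w^\tau)\in[0,\log k]$.

By Pinsker's inequality, $\mathrm{KL}$ is 1-strongly convex with respect to $\|\cdot\|_1$. Adding the resulting optimality inequalities at $\tau<\tau'$ gives
$$\frac{\tau+\tau'}2\,\|w^\tau-w^{\tau'}\|_1^2\le(\tau'-\tau)(H_\tau-H_{\tau'}).$$
Since $2(\tau'-\tau)/(\tau+\tau')\le\log(\tau'/\tau)$, we obtain
$$\|w^\tau-w^{\tau'}\|_1^2\le\log(\tau'/\tau)\,(H_\tau-H_{\tau'}). \tag{14}$$
Thus the path is continuous and $H_\tau$ is nonincreasing.

Let $\tau_0=\alpha/(2\log k)$ and $\tau_1=16/\alpha^2$. Sum the square root of (14) over any partition of $[\tau_0,\tau_1]$ and apply Cauchy–Schwarz. This shows that the path has $\ell_1$-length at most $\sqrt{\log k\cdot\log(\tau_1/\tau_0)}$. The vector with entries $\mu_i=1/k+\max_{\tau_0\le\tau\le\tau_1}w_i^\tau$ therefore satisfies
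$$\|\mu\|_1\le2+\sqrt{\log k\cdot\log(\tau_1/\tau_0)}\lesssim\log(k/\alpha).$$

It remains to find an $(\alpha/2)$-optimal $w\le\mu$ in the ball of each radius $c$.

- If $c\ge H_{\tau_0}$, use $w^{\tau_0}$. It is within $\tau_0\log k=\alpha/2$ of optimal over the whole simplex.
- If $H_{\tau_1}\le c<H_{\tau_0}$, choose $\tau$ with $H_\tau=c$. Then $w^\tau$ is exactly optimal in the ball.
- If $c<H_{\tau_1}$, then $c<2/\tau_1=\alpha^2/8$. By Pinsker's inequality, the ball lies within $\ell_1$-distance $\alpha/2$ of the uniform vector. Since $f_K$ is 1-Lipschitz for $\|\cdot\|_1$ on $\Delta_k$, the uniform vector will do.

Lemma A.4 now gives (ii).

#### A.6.2 Lower bounds

**Lemma A.5.** *Let $s,q\ge1$ be integers with $s(q^s+1)\le k$ and $96s^3q^2\alpha\le1$. The spectral family has an affine $\alpha$-configuration of value $q^s/9$. When $s=1$, all its operators belong to the CVaR family.*

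*Proof.* Let $\mathcal V$ consist of the $q^s$ vectors $v$ with coordinates
$$v_t=1-\frac t{2s}+\frac{j_t}{2sq},\qquad j_t\in\{1,\dots,q\},\quad t=1,\dots,s .$$
They satisfy $1\ge v_1>\dots>v_s>1/2$ and $v_t-v_{t+1}\le1/s$. Distinct elements of $\mathcal V$ are at Euclidean distance at least $1/(2sq)$.

Use domains $1,\dots,s$ as *anchors*. Give each $v\in\mathcal V$ its own set $Z_v$ of $s$ further domains. For $\theta\in[0,1]^s$, define
$$r_t(\theta)=1-\frac t{8s}-\frac{\theta_t}8\quad(t\le s),\qquad r_i(\theta)=\frac12+\frac{2\langle v,\theta\rangle-\|v\|_2^2}{8s}\quad(i\in Z_v).$$
All other coordinates are zero. The map $r$ is affine. Anchors have values in $[3/4,1]$, and domains in the sets $Z_v$ have values in $[3/8,5/8]$.

Let $\omega_v=(1+\frac2s\sum_tv_t)^{-1}\ge1/3$. Let $w^v\in\Delta_k$ put weight $2\omega_vv_t/s$ on anchor $t$ and weight $\omega_v/s$ on each domain of $Z_v$. These weights are nonincreasing in the order listed. Let $W_v$ be the convex hull of the permutations of $w^v$, and put
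$$u^v=3\alpha\mathbf 1_{Z_v},\qquad a^v=r(v)-u^v\in[0,1]^k .$$

The coefficient of each $\theta_t$ in $\langle w^v,r(\theta)\rangle$ is zero. Hence
$$\rho_{W_v}(r(\theta))\ge\langle w^v,r(v)\rangle\qquad\text{for every }\theta. \tag{15}$$

We next sort the entries of $a^v$. The anchors come first and are in order, because
$$r_t(v)-r_{t+1}(v)=\tfrac18\big(1/s-(v_t-v_{t+1})\big)\ge0 .$$
The domains of $Z_v$ come next. Indeed, at $\theta=v$ their value exceeds the value on $Z_{v'}$, for $v'\ne v$, by
$$\frac{\|v-v'\|_2^2}{8s}\ge\frac1{32s^3q^2}\ge3\alpha .$$
By the rearrangement inequality,
$$\rho_{W_v}(a^v)=\langle w^v,a^v\rangle=\langle w^v,r(v)\rangle-3\alpha\omega_v\le\langle w^v,r(v)\rangle-\alpha .$$
Together with (15), this shows that $(W_v,a^v,u^v)_{v\in\mathcal V}$ is an affine $\alpha$-configuration. The sets $Z_v$ are disjoint, so its value is $q^s/9$.

When $s=1$, the nonzero weights of $w^v$ are $c$ and $1-c$ for some $c\in(1/2,2/3]$. The convex hull of its permutations is then the CVaR set $W_c$. ∎

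For the lower bound in (i), take $s=1$ and $q=\min\{k-1,\lfloor(96\alpha)^{-1/2}\rfloor\}$ when $\alpha\le1/96$. For larger $\alpha$, use the configuration $(W,0,\alpha\mathbf 1)$, which is affine with a constant map.

For (iii), take $q=2$ and the largest $s$ with $s(2^s+1)\le k$. Then $s\le\log_2k$ and $2^s\gtrsim k/\log k$. ∎

### A.7 Proof of Theorem 5.2

**Upper bounds.** For CVaR, apply (13) with $K$ a single point of $[0,1]^k$. It shows that the aggregators with parameters $c<c'$ differ by at most $1-c/c'$.

The same bound holds for KL balls. Indeed, mixing a point of the larger ball with the uniform vector, with weights $c/c'$ and $1-c/c'$, gives a point of the smaller ball. By Pinsker's inequality, KL balls of radius at most $\varepsilon^2/25$ give aggregators within $\varepsilon/5$ of the average.

Geometric grids therefore give $(\varepsilon/5)$-nets of size $O(\varepsilon^{-1}\log(k/\varepsilon))$ for both families. Theorem 4.1 and Proposition 5.1 yield their upper bounds. For spectral risks, uniform convergence to accuracy $\varepsilon/3$ on every domain costs $\tilde O(dk/\varepsilon^2)$ samples and serves all operators.

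**Lower bounds.** The terms involving $d$ follow from Proposition A.1. We apply it to the affine configurations of Section A.6.2, and to $(W,0,8\varepsilon\mathbf 1)$ for KL balls.

The term $k/\varepsilon^2$ is known for the worst-case operator (Haghtalab et al., 2022). We include a short argument that covers arbitrary outputs. Take a single input point and the two constant classifiers. Let $\theta$ be the probability with which the model for the worst-case operator predicts $+1$.

Suppose every domain has label $+1$ with probability $1/2-3\varepsilon$. Then success requires $\theta\le1/6$. If this probability is changed to $1/2+3\varepsilon$ in any one domain, success requires $\theta\ge1/3$.

The learner must therefore distinguish the first instance from each of these $k$ alternatives, with error probability at most $1/4$. One sample from the changed domain contributes $O(\varepsilon^2)$ to the KL divergence between the transcripts, and other samples contribute nothing. By the chain rule and Pinsker's inequality, in the first instance the learner draws $\Omega(\varepsilon^{-2})$ samples in expectation from every domain. ∎
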